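# LOCAL CONVERGENCE OF THE RANK-ONE MINIMIZATION METHOD WITH UNIT TRIAL STEPS FOR NONQUADRATIC FUNCTIONALS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The unit-step member of Straeter's family of rank-one methods updates its operator at every trial point, but moves to that point only if the functional decreases. This algorithm is shown to converge locally and R-linearly for nonquadratic functionals, with constants independent of the dimension. The Hessian A at the minimum is assumed to be strongly positive and to satisfy a Lipschitz condition there. The gradient must satisfy a global growth condition, the initial operator must lie strictly between 0 and 2A⁻¹, and the run must not break down exactly. No update is skipped or altered, and no bound on the denominators or operators is assumed.

If the error in the initial operator is compact, convergence is R-superlinear provided the trial points approach the minimum along indices of density one. Shortening very long trial steps removes both this proviso and the growth condition. Examples show that, for unit steps, neither the proviso nor the rejection of uphill points can be omitted.

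## INTRODUCTION

The symmetric rank-one update goes back to Davidon (ref. 1) and Broyden (ref. 2). Its denominator can be arbitrarily small, and in 1968 Davidon (ref. 3) restricted the size of the correction to keep the operators positive. In 1972 Straeter (ref. 4) formulated the method in Hilbert space. He dropped this restriction but retained the rule that an uphill trial point is used for the update and then discarded. His convergence theorems concern quadratic functionals. His numerical example was a nonlinear control problem, however, and on it the algorithm converged with every step size equal to one.

In 1973 Broyden, Dennis, and Moré (ref. 5) proved local convergence of the principal rank-two methods by showing that one update can increase the operator error only slightly. Griewank (ref. 6) treated such methods in Hilbert space and obtained superlinear convergence when the initial error is compact.

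The rank-one update lacks this bounded deterioration property, and its theory has relied on additional hypotheses or modifications. Conn, Gould, and Toint (ref. 7) assume uniformly independent steps and a lower bound on the normalized denominators. References 8 and 9 dispense with independence but assume bounded matrices. Kelley and Sachs (ref. 10) obtain local convergence by skipping updates. The more recent explicit rates of references 11 and 12 are for methods that rescale or regularize the matrices so that they dominate the Hessian.

This paper asks whether the rejection rule of reference 4 can take the place of all these devices. Locally it can, although the operators may be indefinite and unbounded. Let B be the current Hessian estimate and g the current gradient. Modulo multiples of g⊗g, the operator 2B − A obeys a formula with the shape of the Broyden-Fletcher-Goldfarb-Shanno update at each accepted step. The dangerous denominator does not occur in that formula. At a rejected step, the denominator of the update of B is automatically large enough.

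The use of a trace to find a positive fraction of good iterations is due to Powell (ref. 13) and was developed by Byrd and Nocedal (ref. 14). The auxiliary operators below are Schur complements of the kind studied in reference 15. Repeated updating at a fixed point until descent occurs was examined for a rank-two formula by Guo and Lewis (ref. 16).

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $H$ | real Hilbert space |
| $J,\ g,\ \tilde x,\ A$ | functional, gradient, location of the minimum, Hessian at $\tilde x$ |
| $x_n,\ x_n^*$ | iterate and trial point |
| $V^{(n)},\ B_n$ | estimate of $A^{-1}$ and its inverse |
| $s,\ y,\ h$ | direction, gradient difference per unit step size, and $g+y$ |
| $a,\ b,\ \beta,\ t$ | $-(g,s)$, $(y,s)$, $(h,s)=b-a$, and $a/b$ |
| $\gamma,\ \rho,\ \nu$ | $\lVert g\rVert/\lVert s\rVert$, $\lVert g\rVert\lVert s\rVert/\lvert a\rvert$, and $\lVert g\rVert^2/a$ |
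| $u\otimes v$ | the operator $x\mapsto(v,x)u$ |
| $c,\ C$ | positive constants depending only on the constants in (H1) to (H3) |

The index $n$ is often omitted, and the subscript $+$ then stands for $n+1$. Note that $\rho\ge1$ and $|\nu|=\rho\gamma$.

## PROBLEM FORMULATION FOR NONQUADRATIC CASE

Let $J:H\to\mathbb R$ be continuously differentiable. The following hypotheses are used.

**(H1)** $g(\tilde x)=0$, $J$ is twice continuously differentiable on a ball about $\tilde x$, $A=J''(\tilde x)$ is strongly positive, and $\|J''(x)-A\|\le L\|x-\tilde x\|$ on that ball.

**(H2)** There is $\mu>0$ such that, for all $x$,
$$(g(x),x-\tilde x)\ge\mu\|x-\tilde x\|^2,\qquad \|g(x)\|\le L\|x-\tilde x\|.$$

**(H3)** $V^{(0)}$ is self-adjoint and $(1-\delta)A^{-1}\le V^{(0)}\le(1+\delta)A^{-1}$ for some $\delta<1$.

The constants of (H1) include the radius of the ball and the spectral bounds of $A$. Hypothesis (H2) holds for strongly convex functionals with Lipschitz gradient, but it does not require convexity. Hypothesis (H3) holds for every sufficiently small positive multiple of the identity.

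## RANK-ONE ALGORITHM

Given $x_n$ with $g_n=g(x_n)\ne0$, one iteration is as follows.

(1) Set $s_n=-V^{(n)}g_n$ and $x_n^*=x_n+\alpha_ns_n$.

(2) Set $y_n=(g(x_n^*)-g_n)/\alpha_n$, $r_n=V^{(n)}y_n-s_n$, and
$$V^{(n+1)}=V^{(n)}-\frac{r_n\otimes r_n}{(y_n,r_n)}.\tag{1}$$

(3) If $J(x_n^*)<J(x_n)$, *accept* the step and set $x_{n+1}=x_n^*$. Otherwise *reject* it and set $x_{n+1}=x_n$.

The division by $\alpha_n$ does not affect equation (1). Two step-size rules are considered:
$$\text{Rule I: }\ \alpha_n=1,\qquad\qquad \text{Rule II: }\ \alpha_n=\min\{1,\ \|g_n\|^{1/2}/\|s_n\|\}.$$
Rule I is method (2) of reference 4. Hypothesis (H2) is needed only for rule I. A step is called *long* if $\|s_n\|>\|g_n\|^{1/2}$, and *short* otherwise.

A run is *regular* if every $(y_n,r_n)$ is nonzero and every $V^{(n)}$ is invertible. This is the hypothesis used for quadratics in theorem 12 of reference 4, and it excludes only exact breakdown. All runs below are regular. They are taken to be infinite, since the estimates also apply up to termination.

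Since $r=Vh$ and $(y,r)=(h,Vh)+\beta$, the operator $V_+$ is invertible exactly when $\beta\ne0$. In that case
$$B_+=B+\frac{h\otimes h}{\beta},\qquad B_+s=y.\tag{2}$$
Some exclusion of breakdown is necessary. If $\beta=0$ at an accepted step, then $V_+g_+=0$ and the method stalls.

## THEOREMS INDEPENDENT OF THE SIZE OF THE CORRECTION

Let $T$ be self-adjoint and strongly positive on the hyperplane $g^\perp$. Four objects are associated with the pair $(T,g)$:

- $Z$, the inverse of the compression of $T$ to $g^\perp$, extended by $Zg=0$;
- $\kappa$, the minimum of $(v,Tv)$ subject to $(g,v)=1$;
- $w$, the minimizing vector;
- $X=T-\kappa\,g\otimes g$.

Thus $Tw=\kappa g$ and $X\ge0$.

**Lemma 1:**

(a) $T$ is invertible if and only if $\kappa\ne0$. Then $T^{-1}=Z+w\otimes w/\kappa$ and $1/\kappa=(g,T^{-1}g)$.

(b) If $(g,v)=1$, then $w=v-ZTv$ and $\kappa=(v,Tv)-(Tv,ZTv)$.

(c) Adding $\tau\,g\otimes g$ to $T$ adds $\tau$ to $\kappa$ and leaves $X$, $Z$, and $w$ unchanged.

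(d) Let $\tau>0$ and $d=\tau+(h,Zh)$. Adding $h\otimes h/\tau$ to $T$ replaces $Z,w,\kappa$ by
$$Z-\frac{Zh\otimes Zh}{d},\qquad w-\frac{(h,w)}{d}Zh,\qquad \kappa+\frac{(h,w)^2}{d}.$$

(e) Let $\|X\|,\|Z\|\le N$ with $N\ge1$. Then $\|g\|\|w\|\le2N^2$. Let $\Delta$ be self-adjoint of rank at most two, with $\|\Delta\|\le\eta\le1/(2N)$. Then $T-\Delta$ is strongly positive on $g^\perp$. The resulting change in $\kappa\|g\|^2$, and the trace norms of the changes in $X$ and $Z$, are at most $C\eta N^4$.

Proof: Parts (a) to (d) follow from block elimination on $g^\perp\oplus\mathbb Rg$ and the Sherman-Morrison formula.

For (e), take $v=g/\|g\|^2$ in (b). Since $ZT=ZX$, this gives $\|g\|\|w\|\le1+N^2$. Let primes refer to $T-\Delta$. Then $\|Z'\|\le2N$ and $Z'-Z=Z'\Delta Z$. Part (b) with $v=w$ gives
$$\kappa'=\kappa-(w,\Delta w)-(\Delta w,Z'\Delta w).$$
Finally, $X'-X=-\Delta-(\kappa'-\kappa)g\otimes g$. ∎

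The next theorem describes an accepted unit step, for which $g_+=h$.

**Theorem 1 (Basic theorem):** Let $A'$ be any strongly positive operator with $A's=y$, and let $h\ne0$. Suppose that $G=2B-A'$ is strongly positive on $g^\perp$. Then $a\ne0$, and $2B_+-A'$ is strongly positive on $h^\perp$.

Let $X,Z,\kappa,w$ belong to $(G,g)$, and let $X_+,Z_+$ belong to $(2B_+-A',h)$. Put
$$\lambda=1-\kappa b,\qquad p=y+\kappa bg=h-\lambda g,\qquad q=s+bw.$$
Then $\lambda>0$ and
$$X_+=X+\frac{y\otimes y}{b}-\frac{p\otimes p}{\lambda b},\qquad Z_+=Z+\frac{s\otimes s}{b}-\frac{q\otimes q}{\lambda b},\tag{3}$$
$$(p,q)=-\lambda b,\qquad p+Gq=-2\lambda g.\tag{4}$$

Proof: Since $Bs=-g$,
$$Gs=-2g-y=-(g+h),\qquad (s,Gs)=2a-b.$$
If $a=0$, then $s\in g^\perp$ and $(s,Gs)<0$, which is impossible.

By equation (2) and lemma 1(c), it suffices to study the pair $(G,h)$. Let $v\perp h$, and write $v=v'+\xi s$ with $v'\perp g$. Then $(v,Gs)=\xi a$, and expansion of $(v',Gv')$ gives
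$$(v,Gv)=(v',Gv')+\xi^2b.$$
The right side is $(v,Y^{-1}v)$, where $Y=Z+s\otimes s/b$ is strongly positive. Hence $G$ is strongly positive on $h^\perp$. Lemma 1(a), applied to $(Y^{-1},h)$, gives
$$Z_+=Y-\frac{Yh\otimes Yh}{(h,Yh)}.$$
Lemma 1(b) with $v=-s/a$ gives
$$w=-\frac{s+Zy}{a},\qquad \kappa=\frac{2a-b-(y,Zy)}{a^2}.$$
Therefore
$$Yh=Zy+(1-t)s=-tq,\qquad (h,Yh)=(y,Zy)+(1-t)^2b=t^2\lambda b.$$
This proves $\lambda>0$ and the second formula in (3).

If $G$ is invertible, then
$$(g,G^{-1}g)-(h,G^{-1}h)=-(y,G^{-1}(g+h))=b.$$
The constrained minimum for $(G,h)$ is therefore $\kappa/\lambda$. This also holds if $G$ is singular, since both minima are then zero. Thus
$$X_+-X=\kappa\,g\otimes g-(\kappa/\lambda)\,h\otimes h,$$
which is the first formula in (3) after substituting $y=h-g$ and $p=h-\lambda g$.

Finally, $(Gs,w)=-\kappa a$ gives $(y,w)=\kappa a-2$. This yields the first formula in (4). The second follows from $Gw=\kappa g$ and the expression for $Gs$. ∎

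## CONVERGENCE FROM A POINT NEAR THE MINIMUM

### Elementary Estimates

The update is invariant under linear changes of variable, so it may be assumed that $\tilde x=0$, $J(0)=0$, and $A=I$. This changes the threshold for long steps only by bounded factors. Put
$$\eta_n=C\|g_n\|^{1/2},\qquad \epsilon_n=\|y_n-s_n\|/\|s_n\|,$$
with $C$ sufficiently large, and let $x_n$ be near 0.

For a short step, Taylor's formula and (H1) give
$$\epsilon\le\eta,\qquad J(x)-J(x^*)=a-b/2+O(\eta b).\tag{5}$$

For a long step, $\gamma\le\eta$, and the trial point is much farther from 0 than $x$ is. Under rule I, (H2) gives $J(x^*)\ge\mu\|x^*\|^2/2>J(x)$. Under rule II, the trial point remains in the ball of (H1), so that $J(x^*)>J(x)$ and $\epsilon\le\eta$. Thus long steps are rejected. The same hypotheses give, for every step,
$$b\ge c\|s\|^2,\qquad \|y\|\le C\|s\|.\tag{6}$$

It follows that if $x_0$ is sufficiently near 0, then all iterates remain near 0, $J(x_n)=(\tfrac12+O(\eta_n))\|g_n\|^2$, and $\|g_{n+1}\|\le2\|g_n\|$. Accepted steps have $t\ge\frac12-C\eta\ge0.499$, and hence $\|s\|\le C\|g\|$. Rejected steps have $t\le\frac12+C\eta\le0.501$, and hence
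$$\beta\ge c(|a|+\|s\|^2).\tag{7}$$
The secant equation gives $(y,s_+)=-(s,g_+)$. Therefore, by (6),
$$\gamma_+\le C\,\frac{\|g\|\|s\|}{|(g_+,s)|}.\tag{8}$$

### Effect of One Iteration

Call the index $n$ *admissible* if $G_n=2B_n-I$ is strongly positive on $g_n^\perp$. From now on, $X_n,Z_n,\kappa_n,w_n$ belong to $(G_n,g_n)$. Define
$$\psi_n=\kappa_n\|g_n\|^2,\qquad \Psi_n=\operatorname{tr}(X_n-G_0).$$
The trace exists because $X_n-G_0$ has rank at most $n+1$. By equation (2),
$$\Psi_+-\Psi=2\|h\|^2/\beta-\psi_++\psi.\tag{9}$$
As in theorem 1, $a\ne0$, and lemma 1(b) gives
$$w=-\frac{s+Zs}{a},\qquad \psi=\rho^2\,\frac{2a-\|s\|^2-(s,Zs)}{\|s\|^2}.\tag{10}$$

Call step $n$ *controlled* if $n$ is admissible and, for some $N\ge1$,
$$\|X_n\|,\|Z_n\|\le N,\qquad \eta_nN^5\le c_0.$$
Here $c_0$ is a sufficiently small constant. For such a step, equation (10) and lemma 1(e) give $\rho\le\|g\|\|w\|\le2N^2$.

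**Lemma 2:** There is a constant $C_0\ge3$ such that, for every controlled step, $n+1$ is admissible, $\|Z_{n+1}\|\le\|Z_n\|+2$, and
$$\Gamma_n:=\Psi_n-\Psi_{n+1}+C_0\ge1.$$
If the step is short, then also
$$|\psi_n|\le C\Gamma_n(1+\gamma_n).\tag{11}$$

Proof: Scale $g,s,y,h$ by a common factor so that $\|s\|=1$. Then $\|g\|=\gamma=\rho|a|$.

*Accepted step.* By (5), there is a self-adjoint $A'$ with $A's=y$ such that $A'-I$ has rank at most two and norm at most $3\eta$. Pass from $I$ to $A'$ by lemma 1(e), apply theorem 1, and pass back. The last operation is allowed because (3) bounds the two new nonnegative operators by $N+3$. This proves admissibility, the bound on $Z_+$, and
$$\Psi_+-\Psi=\frac{\|y\|^2}{b}-\frac{\|p\|^2}{\lambda b}+O(\eta N^4).$$
Hence $\Gamma\ge1$ and
$$\|p\|^2\le\Gamma\lambda b.\tag{12}$$
Let $\kappa',\psi'$ be the values obtained with $A'$. Since $\kappa'bg=p-y$ and $\lambda\gamma^2=\gamma^2-b\psi'$,
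$$|\psi'|\le C\gamma(1+\|p\|)\le C\gamma+C\left[\Gamma(\gamma^2+|\psi'|)\right]^{1/2}.$$
Together with $\psi'-\psi=O(\eta N^4)$, this implies (11).

*Rejected step.* Here $g_+=g$ and $\beta>0$. Admissibility is therefore preserved, and $Z_+\le Z$. Put $\zeta=(y,Zy)$. Lemma 1(d) and equations (9) and (10) give
$$\Psi_+-\Psi=\frac{2\|h\|^2}{\beta}-2\rho^2\frac{(\beta+(y,Zs))^2}{\beta+2\zeta},\qquad \operatorname{tr}(Z_+-Z)=-\frac{2\|Zy\|^2}{\beta+2\zeta}.\tag{13}$$
For a long step, $\|h\|^2/\beta\le C$ by (6) and (7), and nothing more is required.

For a short step, put $\sigma=(\beta-a)/\beta$, so that $-C\eta\le\sigma<2$. Since $(y,Zs)=\zeta+O(\eta N)$,
$$\frac{(\beta+(y,Zs))^2}{\beta+2\zeta}\ge\beta+\frac{\zeta^2}{\beta+2\zeta}-C\eta N.$$
Also $\|h\|^2=\rho^2a^2+(y,g+h)$ and $(y,g+h)=\beta-a+O(\eta\rho\beta)$. Because $\beta+a=b=1+O(\eta)$, it follows that
$$\|h\|^2/\beta-\rho^2\beta=-(\rho^2-1)\sigma+O(\eta\rho^2).$$
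Consequently,
$$\Psi_+-\Psi\le-2(\rho^2-1)|\sigma|-\frac{2\rho^2\zeta^2}{\beta+2\zeta}+C\eta N^5.\tag{14}$$
Thus $\Gamma\ge1$, and both $\rho^2|\sigma|$ and $\rho^2\zeta^2/(\beta+2\zeta)$ are at most $C\Gamma$.

If $|\sigma|\le\frac12$, then $\beta\le2|a|$. Otherwise $\rho^2\le C\Gamma$, while $\beta\le C+|a|$. In both cases
$$\rho\beta\le C(\Gamma^{1/2}+\gamma).$$
Moreover, $\rho^2|\sigma|\beta\le C\Gamma^{1/2}\rho\beta$. Considering $\zeta\ge\beta$ and $\zeta<\beta$ separately, and using $\beta\ge c$, gives $\rho^2\zeta\le C\Gamma+C\Gamma^{1/2}\rho\beta$. Since (10) reads
$$\psi=-\rho^2(\sigma\beta+\zeta)+O(\eta N^5),$$
inequality (11) follows. ∎

At an admissible index, $B$ is also strongly positive on $g^\perp$. For the pair $(B,g)$, the minimum is $1/a$ and the minimizer is $-s/a$. The inverse of the compression, denoted by $W$, satisfies $0\le W\le2I$. At a rejected step, lemma 1(d) gives
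$$\frac1{a_+}=\frac1a+\frac{\beta^2}{a^2(\beta+(y,Wy))},\qquad \frac{s_+}{a_+}=\frac1a\left(s-\frac{\beta\,Wy}{\beta+(y,Wy)}\right).\tag{15}$$
At a controlled accepted step, parts (a) and (c) give
$$\frac1{a_+}=\frac1\beta+\frac1{(h,Vh)},\qquad (h,Vh)=(y,Wy)+\frac{\beta^2}{a}.\tag{16}$$

### Progress in a Block of Iterations

The next lemma shows that if $\Psi$ does not fall sharply, the direction is not nearly orthogonal to the gradient.

**Lemma 3:** If steps $n,n+1,n+2$ are controlled and have $\Gamma_j\le K$, then $\rho_n\le CK^2$.

Proof: It is first shown that
$$|\psi_j|\le CK^2(1+\gamma_j)\qquad(j=n,\,n+1).\tag{17}$$
For a short step, this follows from (11). Suppose that step $j$ is long, so that $|a|\le\eta\|s\|^2$. Equation (15) gives $1/a_+\ge c\|s\|^2/a^2$, and then
$$\|s_+\|\le C|a|/\|s\|\le C\|g\|.$$
Hence step $j+1$ is short. By (10), $\psi_j\le-\rho_j^2/2$, and by (8), $\gamma_{j+1}\le C\rho_j$. Equations (9) and (11) now give
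$$|\psi_j|\le CK+|\psi_{j+1}|\le CK(1+|\psi_j|^{1/2}).$$
This proves (17).

Now consider step $n$, scaled so that $\|s\|=1$. If $a\le\frac14$, equation (10) gives
$$|\psi|\ge c\rho^2(1+|a|)\ge c\rho(1+\gamma),$$
and (17) proves the assertion.

Suppose that $a>\frac14$. If $\gamma\le2\|y\|$, then $\rho=\gamma/a\le C$. Otherwise $\|h\|\ge\gamma/2$. Since $|\beta|\le Ca$, the inequality $|(g_+,s)|\ge c|\beta|$ holds whether or not the step is accepted. Thus (8) gives $\gamma_+\le C\gamma/|\beta|$. By (9) and (17),
$$\frac{\gamma^2}{2|\beta|}\le CK^2\left(\gamma+\frac{\gamma}{|\beta|}\right).$$
Therefore $\gamma\le CK^2(1+|\beta|)\le CK^2a$, as required. ∎

**Lemma 4:** If $m$ consecutive controlled steps have $\rho_j\le K_1$ and $t_j\le0.501$, then $m\le C\log(2K_1)$.

Proof: At each such step, $|(g_+,s)|\ge|a|/2$. By (8), $|\nu|=\rho\gamma\le CK_1^2$ at every step after the first. It therefore suffices to prove
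$$\nu_+\ge\nu+c(1+|\nu|).\tag{18}$$
Indeed, (18) makes $1+|\nu|$ decrease geometrically while $\nu$ is negative and increase geometrically afterward.

For a rejected step, equations (6), (7), and (15) give
$$\nu_+-\nu\ge c\|g\|^2\beta/a^2\ge c(|\nu|+\rho^2).$$

For an accepted step, $0.499\le t\le0.501$. Scale so that $\|s\|=1$. Then $\|g\|\ge a\ge0.49$, and (5) gives $\|h\|^2\ge0.98\|g\|^2$. Equation (16) gives $0<(h,Vh)\le2.6$ and $a/a_+\ge1.18$. Hence $\nu_+\ge1.15\nu$. Since $\nu\ge a\ge0.49$, inequality (18) follows. ∎

**Lemma 5:** There is a constant $C_1$ with the following property. Suppose that $\ell\ge C_1\log(2K)$ consecutive steps are controlled and have $\Gamma_j\le K$. Then one of them satisfies
$$J(x_{j+1})\le(1-cK^{-4})J(x_j).$$

Proof: Omit the last two steps. By lemma 3, the others have $\rho_j\le K_1=CK^2$. Choose $C_1$ so that their number exceeds the bound of lemma 4 by at least three.

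It is claimed that one of them has $t>0.501$ and $\nu\le CK_1^2$. If some step has $0.501<t\le2$, then $\nu=\rho^2a/\|s\|^2\le CK_1^2$ at that step. If none does, then all have $|(g_+,s)|\ge|a|/2$. By (8), all but the first then have $|\nu|\le CK_1^2$, and by lemma 4 one of these has $t>0.501$.

At the step so obtained, equation (5) gives
$$J(x)-J(x^*)\ge ca=c\|g\|^2/\nu\ge cK^{-4}J(x).\qquad∎$$

The convergence theorem can now be proved.

**Theorem 2:** Assume (H1) and (H3), and under rule I assume also (H2). There are $\varepsilon>0$, $C$, and $\vartheta<1$, depending only on the constants in these hypotheses, such that every regular run with $\|x_0-\tilde x\|\le\varepsilon$ satisfies
$$\|x_n-\tilde x\|\le C\vartheta^n\|x_0-\tilde x\|.$$

Proof: Put
$$M=\frac{1+\delta}{1-\delta},\qquad N_n=(C_0+M)(n+1).$$
Choose $\ell$ so large that $\ell\ge C_1\log(2K)$, where $K=4(C_0+M)\ell$. By (H3), $M^{-1}I\le G_0\le MI$. Thus index 0 is admissible, $\|Z_0\|\le M$, and $\Psi_0\le0$.

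It is shown by induction that step $n$ is controlled with $N=N_n$. Suppose that all earlier steps are controlled. By lemma 2, $n$ is admissible, $\|Z_n\|\le M+2n\le N_n$, and $\Psi_n\le C_0n$.

The operator $X_n-G_0$ has at most $n+1$ nonzero eigenvalues. Each is at least $-M$, because $X_n\ge0$. Hence $\|X_n\|\le N_n$ and $\Psi_n\ge-(n+1)M$. It follows that
$$\sum_{j<n}\Gamma_j=\Psi_0-\Psi_n+C_0n\le2(C_0+M)n.\tag{19}$$
The same inequality holds with any smaller index in place of $n$.

Divide the iterations into blocks of length $\ell$, and call a block *good* if all its steps have $\Gamma_j\le K$. By (19), at least half of the blocks completed before step $n$ are good. Since $J(x_j)$ never increases, lemma 5 gives
$$\|g_n\|\le C\vartheta^n\|g_0\|,$$
with $C$ and $\vartheta<1$ independent of $n$ and $\varepsilon$. Therefore
$$\eta_nN_n^5\le C\varepsilon^{1/2}\vartheta^{n/2}(n+1)^5.\tag{20}$$
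For sufficiently small $\varepsilon$, the right side is at most $c_0$ for every $n$. This completes the induction. The theorem follows because $\|g_n\|$ and $\|x_n\|$ are comparable. ∎

## CONVERGENCE IF THE INITIAL OPERATOR ERROR IS COMPACT

**Theorem 3:** In addition to the hypotheses of theorem 2, let $V^{(0)}-A^{-1}$ be compact. Under rule I, suppose also that $x_n^*\to\tilde x$ along a set of indices of density one. Then
$$\|x_n-\tilde x\|^{1/n}\to0.$$

Proof: Define
$$\Phi_n=\Psi_n+\operatorname{tr}(Z_n-G_0^{-1}).$$

*Lower bound.* For large $\tau$, the operator $G_n+\tau g_n\otimes g_n$ is invertible and differs from $G_0$ by an operator of rank at most $n+1$. By lemma 1(a) and (c), $Z_n-G_0^{-1}$ has rank at most $n+2$.

Choose a subspace $S$ of dimension at most $2n+4$ that contains $g_n$ and the ranges of $X_n-G_0$ and $Z_n-G_0^{-1}$. Then
$$\Phi_n=\operatorname{tr}_S(X_n+Z_n-2I)-\operatorname{tr}_S(G_0+G_0^{-1}-2I).$$
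The compressions of $X_n$ and $Z_n$ to $g_n^\perp$ are positive and mutually inverse, so the first trace is at least $-2$. The operator in the second trace is fixed and compact, so that trace is $o(n)$. Hence $\Phi_n\ge-o(n)$.

*Change in one step.* At an accepted step, put $D=\|p+q\|^2/(\lambda b)$, with $A'$ chosen as in lemma 2. Equations (3) and (4) give
$$\Phi_+-\Phi=\|y-s\|^2/b-D+O(\eta N^4).$$
At a rejected step, put $D=0$. If the step is short, equations (13) and (14) give $\Phi_+-\Phi\le C\eta N^5$. If it is long, scale so that $\|s\|=1$. Then
$$(\beta+(y,Zs))^2+\|Zy\|^2\ge\beta^2+2\beta\zeta-2\beta\epsilon\|Zy\|+\|Zy\|^2\ge\beta(\beta+2\zeta)-\beta^2\epsilon^2.$$
Since $\rho\ge1$ and $\|h-s\|\le\epsilon+\eta$, equation (13) gives
$$\Phi_+-\Phi\le2(\|h\|^2-\beta^2)/\beta+2\beta\epsilon^2\le C(\epsilon+\eta).$$

The numbers $\epsilon_n$ are bounded. Under either rule, they tend to zero along a set of density one. Summation, inequality (20), and the lower bound therefore give
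$$\sum_{j<n}(D_j+\epsilon_j+\eta_j)=o(n).\tag{21}$$

*Progress in good blocks.* Fix $\theta\in(0,1)$, and consider a good block in which $D_j,\epsilon_j,\eta_j\le\tau$ at every step. It is claimed that, if $\tau$ is sufficiently small, some step of the block has $\|g_{j+1}\|\le\theta\|g_j\|$. Suppose otherwise. The numbers $K$ and $\ell$ are now fixed constants. Omit the last two steps, so that $\rho_j\le C$ by lemma 3.

Let $j$ be an accepted step other than the first step of the block. By (12),
$$\theta\|g\|\le\|h\|\le\|p\|+\lambda\|g\|\le(C\lambda^{1/2}+\lambda)\|g\|.$$
Thus $\lambda\ge c\theta^2$. Put $e=s_{j-1}/\|s_{j-1}\|$. The secant equation gives $(2B_j-A')e=e+O(\tau)$. Taking the inner product of the second identity in (4) with $e$, and using (12) and $D\le\tau$, gives
$$2\lambda|(g_j,e)|\le\|p+q\|+C\tau\|q\|\le C(\tau\lambda b)^{1/2}.$$
Hence $|(g_j,e)|\le C\theta^{-1}\tau^{1/2}\|g_j\|$. Since $\rho_{j-1}\le C$,
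$$|(g_j,s_{j-1})|\le C\theta^{-1}\tau^{1/2}|a_{j-1}|.\tag{22}$$
If step $j-1$ were rejected, the left side would equal $|a_{j-1}|$, which is impossible for small $\tau$. Thus step $j-1$ is accepted, and the left side is $|\beta_{j-1}|$.

The accepted steps therefore precede the rejected ones. By lemma 4 and the choice of $C_1$, the first three steps $i,i+1,i+2$ are accepted. By (22), $t_i$ and $t_{i+1}$ are close to 1. Hence $\gamma_i$ and $\gamma_{i+1}$ are bounded, and by (11) so are $\psi_i$ and $\psi_{i+1}$. Equations (9) and (22) now give
$$\|g_{i+1}\|^2\le C|\beta_i|\le C\theta^{-1}\tau^{1/2}\|g_i\|^2.$$
For small $\tau$ this is a contradiction, and the claim is proved.

By (19) and (21), the claim applies to at least $k/2-o(k)$ of the first $k$ blocks. Therefore
$$\limsup_{n\to\infty}J(x_n)^{1/n}\le(C\theta^2)^{1/(2\ell)}.$$
Since $\theta$ is arbitrary, the theorem follows. ∎

## APPLICATION TO OPTIMAL CONTROL THEORY

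Consider a fixed-time problem with a given initial state,
$$\dot x=f_0(x,t)+f_1(x,t)u,\qquad J(u)=\int_{t_0}^{t_1}\left\{L_0(x,t)+\tfrac12u^TR(t)u\right\}dt,$$
where the data are smooth and $R$ is uniformly positive definite. Near a control whose trajectory exists on the whole interval, the implicit function theorem shows that $u\mapsto x$ is smooth from $L^2$ into $H^1$. Every term of the second variation other than the one containing $R$ has a state variation as a factor. Hence $A-R$ is compact.

Hypothesis (H1) therefore holds at any minimum with a strongly positive second variation. If $V^{(0)}$ satisfies (H3) and differs from $R^{-1}$ by a compact operator, regular runs under rule II converge locally and R-superlinearly in $L^2$. For rule I, theorem 2 applies when (H2) also holds.

The Van der Pol problem of reference 4 has this form. The remaining hypotheses have not been checked for the particular run reported there.

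## EXAMPLE PROBLEMS AND RESULTS OF ANALYSIS

In both examples, $\omega>0$ is any sufficiently small number.

### Rejection Cannot Be Omitted

Let $H=\ell^2$ and $J(x)=\frac12\|x\|^2$, and suppose that every unit step is accepted. Put $\sigma_k=\omega^{(k+2)^2}$ for $k\ge0$. Let $V^{(0)}=I-E_0$, where $E_0$ is tridiagonal with off-diagonal entries $\omega$ and diagonal
$$\sigma_0,\ 0,\ \sigma_1-\sigma_0,\ 0,\ \sigma_2-\sigma_1,\ 0,\ \ldots$$
Then $\|E_0\|\le3\omega$. Take $x_0=\tau(V^{(0)})^{-1}e_1$ with any $\tau\ne0$.

For $E_n=I-V^{(n)}$, equation (1) becomes
$$E_{n+1}=E_n-\frac{E_ns_n\otimes E_ns_n}{(s_n,E_ns_n)}.$$
When $V^{(n+1)}$ is invertible, $s_{n+1}$ is a nonzero multiple of $E_ns_n$. By induction, the last nonzero coordinate of $s_n$ is coordinate $n+1$, and $E_n$ results from $n$ steps of symmetric Gaussian elimination. The leading pivot of $E_{2k}$ is $\sigma_k$, and that of $E_{2k+1}$ is $-\omega^2/\sigma_k$. Every pivot is nonzero and every $V^{(n)}$ is strongly positive, so the run is regular.

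Since $E_n$ annihilates the earlier steps, $x_{n+1}=E_nx_n=E_nx_0$. The Neumann series for $(V^{(0)})^{-1}$ about its diagonal has nonnegative terms, so $|(x_0,e_n)|\ge|\tau|\omega^{n-1}2^{-n}$. Thus
$$\|x_{2k+2}\|\ge\frac{|\tau|\,\omega^{2k+3}}{2^{2k+2}\sigma_k}-3\omega\|x_0\|\to\infty.$$
Without rejection, the method can therefore diverge from arbitrarily accurate initial data.

### The Rate Under Rule I Can Be Only Linear

A smooth function on $\mathbb R^2$ will be constructed that equals $\frac12\|x\|^2$ on the unit disk and has Hessian everywhere within $C\omega$ of $I$. It has a regular run, starting from a prescribed small $x_0\ne0$ with $\|V^{(0)}-I\|\le5\omega$, for which
$$\|x_{n+2}\|\ge\tfrac12\omega\|x_n\|.\tag{23}$$

Suppose that at an even index $n$ there is an orthonormal basis in which
$$x_n=\tau(\xi,1),\qquad V^{(n)}=I-E,\qquad E=\begin{pmatrix}\omega^2/(\theta+d)&\omega\\ \omega&d\end{pmatrix},\tag{24}$$
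where $|\xi|\le1$, $|\theta|\ge1$, and $d\in[-3\omega,3\omega]$ is still free. For $n=0$, take $\xi=0$ and $\theta=1$.

The trial point $Ex_n$ is accepted, and
$$(s,Es)=\tau^2\left(2\omega\xi+d+O(\omega^2)\right).$$
This rational function of $d$ changes sign on the interval. Hence $d$ can be chosen to make it nonzero and arbitrarily small. Then $d=-2\omega\xi+O(\omega^2)$ and
$$x_{n+1}=\tau\omega\left((1,-\xi)+O(\omega)\right),\qquad Es=-x_{n+1}+O(|\tau|\omega^2).$$
Choose a new orthonormal basis with $e_1$ parallel to $s$. In this basis, $x_{n+1}$ is a multiple of $(O(\omega),1)$. The operator
$$V^{(n+1)}=I-E+\frac{Es\otimes Es}{(s,Es)}$$
fixes $s$. It therefore equals $I+\theta'e_2\otimes e_2$, with $|\theta'|$ as large as desired. The next trial point $z=x_{n+1}^*$ can thus be made to have norm at least 2, and at least four times that of any earlier trial point.

Let $E'$ have the form (24) with parameters $\theta'$ and $d'$, and prescribe $y_{n+1}=(I-E')^{-1}s_{n+1}$. Then
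$$V^{(n+1)}-(I-E')=(\theta'+d')\,u\otimes u,\qquad u=\left(\frac{\omega}{\theta'+d'},\,1\right).$$
Both $u$ and $y_{n+1}$ are nearly parallel to $e_2$, so $(u,y_{n+1})\ne0$. Equation (1) gives $V^{(n+2)}=I-E'$. If the step is rejected, form (24) is restored with $d'$ free, and the construction continues.

It remains to realize the prescribed gradients. Let $\chi$ be smooth, equal to 1 near 0, and supported in the disk of radius $\frac12$. For each distant trial point $z$, add to $\frac12\|x\|^2$ the term
$$\chi\!\left(\frac{x-z}{\|z\|}\right)(y_{n+1}-s_{n+1},\,x-z).$$
The supports are disjoint and miss the open unit disk. Since $\|y_{n+1}-s_{n+1}\|\le C\omega\|z\|$, each term has Hessian of norm at most $C\omega$. The gradient at $z$ has the prescribed value, and $J(z)=\frac12\|z\|^2$, so the step is indeed rejected.

This proves (23). All hypotheses of theorem 3 hold except the one on the trial points. The operators $V^{(n)}$ are unbounded in this run, although the iterates converge.

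## CONCLUDING REMARKS

Under hypotheses (H1) to (H3), and in the absence of exact breakdown, rejecting uphill points is enough to make the unmodified rank-one method with unit steps locally convergent in Hilbert space. The operators need not stay bounded. They are controlled modulo multiples of $g\otimes g$ in the Hessian estimate, and the remaining error affects only the length and sign of the step.

With a compact initial error, superlinear convergence can fail only if distant trial points recur with positive upper density. This can occur in the plane, and it is prevented by shortening very long trial steps. Convergence from remote initial points, and for initial operators that violate (H3), is not settled here.
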